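# Solving Attention Regression in Time Independent of the Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Yin and Zhang introduced regression against the attention kernel $\exp(AA^\top)$, where $A\in\mathbb R^{n\times d}$ has rows of norm at most $1$. They compare with $\mathrm{OPT}_K(b)$, the least residual of a solution whose norm is limited by a parameter $K$. They reach residual $(1+\sqrt\epsilon)\mathrm{OPT}_K(b)+\epsilon\|b\|_2$ in time at least linear in $n$. We ask how much of the attention matrix this problem depends on, and we show that $\widetilde\Theta(K^2/\epsilon^2)$ inner products are necessary and sufficient, however large $n$ is.

Given $\|b\|_2$, our algorithm runs in time $\widetilde O(dK^2/\epsilon^2)$. It returns a vector with $\widetilde O(K/\epsilon)$ nonzero entries, which is also optimal, and with residual at most $\mathrm{OPT}_K(b)+\epsilon\|b\|_2$. The same bounds hold for softmax attention with distinct queries and keys. There, $\Omega(K^2/\epsilon^2)$ keys must be inspected, so the algorithm spends only polylogarithmically many inner products for each key it has to see.

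## 1 Introduction

Sketching speeds up regression by compressing the input, but a sketch still reads all of it. Sampling can do better when the matrix has enough structure. Attention matrices are a natural place to look for such structure, since their $n^2$ entries come from $2n$ vectors and the sequence length $n$ is the dominant parameter.

Song, Yin and Zhang [SYZ] studied regression against a symmetric proxy for attention. The following definition contains their norm-constrained problem, as well as the softmax problem that motivates it.

**Definition 1.1 (Attention Regression).** Let $Q,A\in\mathbb R^{n\times d}$ have rows $q_i$ (queries) and $a_j$ (keys) of norm at most $1$. Let $G=\exp(QA^\top)$, with $\exp$ applied entrywise. Let $T$ be either $G/n$ (the *kernel case*) or $\mathrm{diag}(G\mathbf 1_n)^{-1}G$ (the *softmax case*). For $b\in\mathbb R^n$ and $K\ge1$, define
$$\mathrm{OPT}_K(b):=\min\{\|Tx-b\|_2:\ \|x\|_2\le K\|b\|_2\}.$$
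The goal is to find $x'\in\mathbb R^n$ whose residual is close to $\mathrm{OPT}_K(b)$. As in [SYZ], the norm of $x'$ is not restricted.

For the kernel case with $Q=A$, the algorithm of [SYZ] guarantees
$$\|Tx'-b\|_2\le(1+\sqrt\epsilon)\,\mathrm{OPT}_K(b)+\epsilon\|b\|_2.\tag{1}$$
Its sketch has dimension $m=\widetilde O(K^2/\epsilon^3)$ in general, and its running time is $\widetilde O(nm+m^3+\epsilon^{-2}K\,\mathrm{nnz}(A))$. The sketch dimension is free of $n$, but the time is not. This leads to our question:

*How many attention scores must be computed to compete with $\mathrm{OPT}_K(b)$?*

### 1.1 Our Result

**Theorem 1.2 (Informal Version of Theorem 4.1).** Given $\|b\|_2$, one can compute in time $\widetilde O(dK^2/\epsilon^2)$ a vector $x'$ with $\widetilde O(K/\epsilon)$ nonzero entries such that, with probability at least $1-\delta$,
$$\|Tx'-b\|_2\le\mathrm{OPT}_K(b)+\epsilon\|b\|_2.$$
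Here $\widetilde O$ hides only powers of $\log(K/(\epsilon\delta))$.

**Theorem 1.3 (Informal Version of Theorem 4.2).** Even when $\mathrm{OPT}_K(b)=0$ and $Q=A$, every algorithm that accesses $A$ through inner products needs $\Omega(K^2/\epsilon^2)$ of them, and the output needs $\Omega(K/\epsilon)$ nonzero entries. When $Q\ne A$, every algorithm must read $\Omega(K^2/\epsilon^2)$ keys, even for $d=1$.

The lower bounds apply to the weaker guarantee (1) as well. On dense inputs, our running time improves on [SYZ] by a factor of at least $n/K$, up to logarithms. If $\|b\|_2$ is not supplied, computing it adds $O(n)$ time.

Known sampling tools can also remove $n$, but composing them directly loses polynomial factors.

- For $Q=A$, one can sample $\widetilde O(K/\epsilon)$ Nyström columns and then sample rows. This takes $\widetilde O(K^2/\epsilon^{5/2})$ entries for guarantee (1), and $\widetilde O(K^2/\epsilon^3)$ entries for ours.
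- For $Q\ne A$, one can apply Nyström approximation to $\widetilde O(K^2/\epsilon^2)$ random queries and keys. This takes $\widetilde O(K^3/\epsilon^3)$ inner products.

We know of no better earlier bounds.

### 1.2 Related Work

**Kernel Approximation.** Sketches for polynomial and Gaussian kernels [AKK+20, WZ22] read every point, and so does recursive Nyström sampling [MM17]. Uniform Nyström sampling is analyzed in [Bac13, RCR15], and [RCCR18] samples by ridge leverage scores in time free of $n$. The last three works are closest to our upper bound. They concern a positive semidefinite kernel on a single point set. Our repeated coin flips on points of low leverage follow the resparsification method of [KPPS17, CLV17].

**Thinning and Attention Coresets.** Kernel thinning [DM21] compresses one fixed kernel sum using the self-balancing walk [ALS21]. The Compress scheme [SDM22] makes it run in nearly linear time. Attention with *given* values is compressed in [CGS+25, SM26, LAK26]. We use thinning as a subroutine, and we borrow the block schedule of Compress. In regression the values are unknown, so our selection of keys has to serve all value vectors at once.

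**Sublinear Regression.** Constant-time quadratic minimization [HY16] and quantum-inspired regression [GST22] handle general matrices, with larger polynomial dependence on their parameters. Entry lower bounds for kernel learning appear in [CMS15, FWY19]. They use hidden block structures, as we do, for different objectives.

**Preconditioning.** Our outer loop is a constrained preconditioned iteration in the style of [PW16], driven by a multilevel estimator in the spirit of [Gil08]. Our linear solver is a special case of the recursive preconditioning of Dereziński and Sidford [DS26]. The new ingredients are the leverage bound of Lemma C.1 and the gradient estimator of Lemma D.2.

**Roadmap.** Section 2 fixes notation, and Section 3 explains the ideas. Section 4 states the algorithms and the formal theorems. Section 5 concludes. All proofs are in the appendix.

## 2 Preliminary

We work in the real RAM model, with unit-cost elementary functions and random sampling. We write $\|M\|_*$ for the nuclear norm, $M\oplus M'$ for vertical stacking, and $\|v\|_H^2=v^\top Hv$. For $v\in\mathbb R^n$, let $\|v\|_n=\|v\|_2/\sqrt n$. We scale $b$ so that $\|b\|_n=1$. The ridge leverage score of column $i$ of $M$ is
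$$\ell_i(M):=(M\mathbf e_i)^\top(MM^\top+I)^{-1}M\mathbf e_i=\min_z\ \|M(\mathbf e_i-z)\|_2^2+\|z\|_2^2.$$
Since $\sigma^2/(1+\sigma^2)\le\sigma$, we have $\sum_i\ell_i(M)\le\|M\|_*$.

**Parameters.** The letters $C,c$ denote absolute constants. Let $L=\lceil C_1\log(K/(\epsilon\delta))\rceil$. Let $\theta=2^{-h}$ be within a factor $2$ of $\epsilon/(KL^{C_0})$. The constant $C_0$ is large, and $C_1$ is then chosen so that $h\le L/2$.

The symbols $\lesssim$ and $\widetilde O$ hide factors $L^{O(1)}$. "With high probability" (w.h.p.) means failure probability $e^{-CL}$ for as large a $C$ as we need. All matrix sizes and numbers of events in the algorithm are $e^{O(L)}$, so we take union bounds freely.

**The kernel.** A *token* is a query or a key, together with its index. Let $\kappa(x,y)=e^{\langle x,y\rangle-1}$, which lies in $[e^{-2},1]$ on the unit ball. It has a feature map $\phi$ with $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ and $\|\phi(x)\|\le1$. It also has the random features [RR07]
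$$\zeta(x)=\sqrt2\,e^{(\|x\|_2^2-1)/2}\cos(\langle g,x\rangle+\vartheta),\qquad g\sim N(0,I_d),\quad\vartheta\sim\mathrm{Unif}[0,2\pi].$$
They satisfy $\mathbb E\,\zeta(x)\zeta(y)=\kappa(x,y)$ and $\zeta(x)^2\le2$.

Given a distribution $\nu$ on tokens, let $t_x=(\sqrt{\nu_y}\,\kappa(y,x))_y$, so that $\|t_x\|_2\le1$. For a measure $\mu$ on tokens, put
$$\Sigma_\nu(\mu):=\int t_xt_x^\top\,d\mu(x).$$
We write $\mu_Q$ and $\mu_A$ for the uniform distributions on the queries and on the keys.

**Normalization.** Let $\mathcal K_{ij}=\kappa(q_i,a_j)/n$. Then $T=\mathrm{diag}(\omega)^{-1}\mathcal K$, where $\omega_i=1/e$ in the kernel case and $\omega=\mathcal K\mathbf 1_n$ in the softmax case. Define $u_i:=\sum_{j=0}^{10L}(1-\omega_i)^j$. Since $\omega_i\in[e^{-2},1]$, we have $u_i\in[1,e^2]$ and $|u_i-1/\omega_i|\le\theta$.

## 3 Technique Overview

Our budget is $\widetilde O(\theta^{-2})$ inner products. Section 3.1 explains how we select keys and build a preconditioner. Section 3.2 explains how we avoid a multiplicative loss.

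### 3.1 A Tournament on Tokens

Because $\|\mathcal K\|_*\le1$, at most $1/\theta$ singular values exceed $\theta$. However, a group of keys of frequency $\theta^2$ can create such a singular value. We therefore start from about $\theta^{-2}$ candidates, and we can afford only a few inner products for each.

We eliminate candidates in rounds. In round $l$, with $k=2^l$, each block of $k^2$ candidates has $\widetilde O(k)$ survivors. These are tested against $\widetilde O(k)$ random queries, so all rounds cost the same. A survivor of low leverage flips a coin, and is then dropped or doubled in weight.

The difficulty is that the sampled queries can miss a rare query on which a key matters. We bound the effect of all unseen queries by $1/k$ times the feature norm, and we represent that norm by random features. The resulting scores dominate the true leverage scores, up to a constant, and still sum to $\widetilde O(k)$. One tournament selects the keys. A second one, on the queries, gives a preconditioner $P$.

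### 3.2 A Multilevel Gradient

Solving the sampled problem directly loses a factor in front of $\mathrm{OPT}_K(b)$. We instead run a preconditioned iteration with fresh gradient estimates.

Let $\rho$ be the current residual, which we do not know. For each scale $k$, we compress the current solution to $k$ keys and evaluate it on $\widetilde O(k)$ tournament queries. We average $(\theta k)^{-2}$ repetitions. The error is about $\theta(K+k\rho)$ in the norm given by $(P+k^{-2}I)^{-1}$.

We use this estimate only on the part of the spectrum of $P$ near $k^{-2}$. There, its error in a direction $v$ becomes $\theta K\|v\|_P+\theta\rho\|v\|_2$, which does not depend on $k$. Such errors add about $\epsilon^2+\epsilon\rho$ to the squared residual, and hence about $\epsilon$ to the residual.

## 4 Main Result

The subroutine $\mathrm{Thin}(f,m)$ replaces a kernel sum $f$ by an unbiased sum of $m$ terms (Lemma B.2). All parameters $m$ are powers of two.

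**Algorithm 1** $\mathrm{Tournament}(\mu,\nu,m)$

1. Set $N=m^2$ and $\gamma=cL^{-3}$. Draw $x_1,\dots,x_N\sim\mu$ and set all $w_i=1$.
2. For $l=1,\dots,\log_2m$, set $k=2^l$ and $p=CkL$. Split $[N]$ into consecutive blocks of size $k^2$. In each block, do the following for the *survivors*, meaning the indices with $w_i>0$.
   - Draw $y_1,\dots,y_p\sim\nu$ and random features $\zeta_1,\dots,\zeta_p$.
   - Form $U_{ri}=\sqrt{w_i/p}\,\kappa(y_r,x_i)$, $F_{ri}=\sqrt{w_i/p}\,\zeta_r(x_i)$ and $M=U\oplus k^{-1/2}F$.
   - Compute scores $s_i$ with $1\le s_i/(\ell_i(M)+w_i/k)\le4$.
   - If $s_i\le\gamma$, *flip* $i$: replace $w_i$ by $0$ or $2w_i$, using an independent fair coin.
3. Return $\widehat\mu=\frac1N\sum_iw_i\delta_{x_i}$.

**Algorithm 2** $\mathrm{AttentionRegression}(Q,A,b,K,\epsilon,\delta)$

1. Take $m_*=\Theta(\sqrt L/\theta)$ with a large constant. Let $\nu$ be $\mathrm{Tournament}(\mu_A,\mu_Q,m_*)$, rescaled to total mass $1$. Let $J$ be its support.
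2. Let $\widehat\mu=\mathrm{Tournament}(\mu_Q,\nu,m_*)$. Keep $P=8e^4(\Sigma_\nu(\widehat\mu)+\theta^2I)$ in factored form.
3. Start from $z=0\in\mathbb R^J$ and repeat $CL$ times:
   - Compute $\widehat g=\mathrm{Gradient}(z)$.
   - Replace $z$ by $z+v$, where $v$ minimizes $2\langle\widehat g,v\rangle+\|v\|_P^2$, up to additive error $\theta^2$, subject to $\|z+v\|_2\le3K$.
4. Return the sparse vector with $x'_j=n\sqrt{\nu_j}\,z_j$ for $j\in J$.

**Algorithm 3** $\mathrm{Gradient}(z)$

Let $f=\sum_{j\in J}\sqrt{\nu_j}z_j\,\kappa(\cdot,a_j)$. Carry out steps 1–3 for each $l=0,\dots,h$, with $k=2^l$ and $R=(\theta k)^{-2}$.

1. Start from a sparse vector $\beta=0$ and repeat $R$ times:
   - Draw, independently, $\widehat f=\mathrm{Thin}(f,k)$, two estimators $\widehat u,\widehat u'$ from Lemma B.3 with parameter $k$, and $\widehat\mu=\mathrm{Tournament}(\mu_Q,\nu,k)$.
   - For each atom $i$ of $\widehat\mu$, add $\widehat\mu_i\,\widehat u_i(\widehat u_i'\widehat f(q_i)-b_i)/R$ to $\beta_i$.
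2. Let $\widehat y=\mathrm{Thin}(\sum_i\beta_i\kappa(\cdot,q_i),1/\theta)$, and form the vector $(\sqrt{\nu_j}\,\widehat y(a_j))_{j\in J}$.
3. Run steps 1–2 independently $CL$ times. Let $g_l$ be the outcome with the least median distance to the others, in a constant-factor approximation of the norm given by $(P+k^{-2}I)^{-1}$.

Return $\theta^2z+\sum_{l=0}^h(\Pi_l-\Pi_{l-1})g_l$, where $\Pi_{-1}=0$, $\Pi_h=I$, and otherwise $\Pi_l=P(P+4^{-l}I)^{-1}$.

**Theorem 4.1 (Main Result for Attention Regression).** Consider either case of Definition 1.1. Let $\epsilon,\delta\in(0,0.1)$, and let $\|b\|_2$ be given. With probability at least $1-\delta$, Algorithm 2 stops in time $\widetilde O(dK^2/\epsilon^2)$ and outputs $x'$ with
$$\|Tx'-b\|_2\le\mathrm{OPT}_K(b)+\epsilon\|b\|_2.$$
The support of $x'$ lies in a set of size $\widetilde O(K/\epsilon)$ that is chosen without looking at $b$. If the tokens are accessible only through their pairwise inner products, then $\widetilde O(K^2/\epsilon^2)$ inner products suffice.

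**Theorem 4.2 (Main Result for Lower Bounds).** Let $K\ge2$, and let $\epsilon$ be below a small absolute constant. In either case of Definition 1.1, suppose an algorithm achieves $\|Tx'-b\|_2\le\epsilon\|b\|_2$ with probability at least $2/3$ whenever $\mathrm{OPT}_K(b)=0$. It may read all of $b$ for free. The following hold in the worst case, for arbitrarily large $n$.

1. For $Q=A$ and $d=O(K/\epsilon)$, if the algorithm accesses $A$ only through entries of $AA^\top$, it reads $\Omega(K^2/\epsilon^2)$ entries.
2. On the same inputs, every valid output has $\Omega(K/\epsilon)$ nonzero entries.
3. For general $Q$ and $d=1$, the algorithm reads $\Omega(K^2/\epsilon^2)$ keys.

## 5 Conclusion

Norm-constrained attention regression takes $\widetilde\Theta(K^2/\epsilon^2)$ inner products, and neither asymmetry nor softmax normalization changes this. Two questions remain. First, our tournament uses inner products between two keys or two queries, which are not entries of $QA^\top$ when $Q\ne A$. We do not know whether the entries of $QA^\top$ alone give the same bound. Second, like [SYZ], we treat rows of norm at most $1$, and we have not determined the sharp dependence on a larger radius.

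# Appendix

**Roadmap.** Appendix A lists the results we cite, and Appendix B derives the solver and the thinning routine. Appendix C analyzes the tournament, and Appendix D analyzes the gradient. Appendices E and F prove Theorems 4.1 and 4.2.

## A Standard Facts

**Fact A.1 (Consequence of the intrinsic-dimension Bernstein inequality [Tro15, Ch. 7]).** Let $\widehat S$ be the average of $p$ independent copies of $vv^\top$, where $\|v\|_2\le1$. Let $S=\mathbb E\,vv^\top$ and $\lambda\ge e^{-O(L)}$. If $p\ge CL/\lambda$, then w.h.p.
$$\tfrac12(S+\lambda I)\preceq\widehat S+\lambda I\preceq\tfrac32(S+\lambda I).$$

**Fact A.2 ([Tro15, Ch. 4]).** Let $X_i$ be symmetric $N\times N$ matrices with $\|\sum_iX_i^2\|\le\sigma^2$, and let $\xi_i$ be independent fair signs. Then $\Pr[\|\sum_i\xi_iX_i\|>t]\le2Ne^{-t^2/(2\sigma^2)}$.

**Fact A.3 (Self-balancing walk [ALS21]).** Given the Gram matrix of vectors $v_1,\dots,v_k$ of norm at most $1$, one can draw signs $\xi_i$ in time $O(k^2)$ with the following property. For each fixed unit vector $y$, we have $|\langle y,\sum_i\xi_iv_i\rangle|\le C\log(2k/\delta')$ with probability at least $1-\delta'$.

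This is the $\ell_\infty$ bound of [ALS21], in an orthonormal basis of $\mathrm{span}(y,v_1,\dots,v_k)$ that contains $y$. The law of the signs does not depend on the basis.

**Fact A.4 (Chebyshev iteration).** Let $B\succ0$, and let $Z$ be symmetric with $aB^{-1}\preceq Z\preceq a\chi B^{-1}$, for known $a$ and $\chi$. Then $O(\sqrt\chi\log(2/\xi))$ products with $B$ and $Z$ implement a *$\xi$-solver* for $B$. This means a symmetric linear operator lying between $(1-\xi)B^{-1}$ and $(1+\xi)B^{-1}$.

**Fact A.5 (Randomized Hadamard sampling, cf. [Tro11]).** Let $M\in\mathbb R^{a\times a'}$ have $\|M\|_*\le t$, where $t\ge1$. In time $\widetilde O(aa')$ one can compute $M'$ with at most $\min\{a,CtL^2\}$ rows such that, w.h.p., $\|M'\|_*\le2t$ and $M'^\top M'+I$ is within a factor $2$ of $M^\top M+I$.

*Proof.* If $a\le CtL^2$, keep $M$. Otherwise apply a randomized Hadamard transform. W.h.p., every left singular vector now has entries $O(\sqrt{L/a})$. Hence the rows of $M(M^\top M+I)^{-1/2}$ have squared norm $O(Lt/a)$. Sample $CtL^2$ rows and rescale. Matrix Bernstein gives the spectral claim. Scalar Bernstein shows that each sampled singular vector has norm at most $2$, which gives the nuclear norm claim. ∎

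## B Fast Solver and Thinning

The first lemma follows the method of [DS26]. We prove the form that we need.

**Lemma B.1.** Let $M\in\mathbb R^{a\times a'}$ have $\|M\|_*\le t$, where $t\ge1$, and let $\xi\ge e^{-O(L)}$. W.h.p., a $\xi$-solver for $M^\top M+I$ can be built and applied in time $\widetilde O(aa'+t^2)$. In the same time, all $\ell_i(M)$ can be estimated within a factor $2$.

*Proof.* Let $\alpha=C'L$ for a large constant $C'$, and put $M_0=M$ and $t_0=t$. While $t_r>\alpha$, apply Fact A.5 to $M_r/\alpha$ to get $M_r'$, and then to $M_r'^\top$ to get $M_{r+1}$. We have $\|M_{r+1}\|_*\le t_{r+1}:=4t_r/\alpha$. Both dimensions of $M_{r+1}$ are $O(t_{r+1}L^2)$.

**Correctness.** At the last level, $M_r^\top M_r+I$ has condition number $O(\alpha^2)$, and Fact A.4 applies with $Z=I$. Now suppose we have a $0.1$-solver at level $r+1$.

- It is a constant-factor preconditioner for $M_r'M_r'^\top+I$. So $O(L)$ calls give a solver $Z'$ for that matrix with accuracy $0.1/(1+t^2)$.
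- By the Woodbury identity, $I-M_r'^\top Z'M_r'$ is a $0.1$-solver for $M_r'^\top M_r'+I$.
- This matrix is within a factor $2$ of $\alpha^{-2}M_r^\top M_r+I$. So $O(\alpha)$ calls to its solver give a $0.1$-solver at level $r$.

Finally, $O(L)$ calls at level $0$ give accuracy $\xi$.

**Running time.** One call at level $0$ makes at most $(C\alpha L)^{r+1}$ products at level $r$. For $r\ge1$, each costs $O((4/\alpha)^{2r}t^2L^4)$. When $\alpha\ge32CL$, these costs decrease geometrically in $r$.

**Leverage scores.** We use the random projection of [SS11]. Let $Z$ be a $0.1$-solver for $MM^\top+I$. Then $\|(M^\top\oplus I)ZM\mathbf e_i\|_2^2$ lies in $[0.81,1.21]\cdot\ell_i(M)$. A Gaussian matrix with $O(L)$ rows preserves all these squared norms within $1\pm0.1$ w.h.p. Applying it takes $O(L)$ solves. ∎

The next lemma is the Compress construction of [SDM22].

**Lemma B.2 (Thin).** Let $f=\sum_j\beta_j\kappa(\cdot,x_j)$. Suppose that we know $\|\beta\|_1$ and can sample $j$ with probability $|\beta_j|/\|\beta\|_1$. In time $\widetilde O(dm^2)$ we can draw a sum $\widehat f$ of $m$ terms of the form $\mathrm{sign}(\beta_j)\|\beta\|_1\kappa(\cdot,x_j)/m$. For every $y$ in the unit ball,
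$$\mathbb E\widehat f(y)=f(y),\qquad\mathrm{Var}\,\widehat f(y)\lesssim\|\beta\|_1^2/m^2.$$

*Proof.* Scale so that $\|\beta\|_1=1$. Sample $m^2$ signed features $\mathrm{sign}(\beta_j)\phi(x_j)$, each with weight $m^{-2}$. This contributes variance at most $m^{-2}$.

In round $l=1,\dots,\log_2m$, let $k=2^l$. Each block of $k^2$ samples has $2k$ survivors, each of weight $k/(2m^2)$. Pair them, and apply Fact A.3 to the half-differences with $\delta'=k^{-2}$. Multiply all signs in the block by one more fair sign. From each pair, keep the member indicated by its sign and double its weight.

The change in $\widehat f(y)$ from one block has conditional mean zero and second moment $O(L^2k^2/m^4)$. There are $m^2/k^2$ blocks. So each round adds variance $O(L^2/m^2)$ and takes time $O(dm^2)$. ∎

**Lemma B.3.** In time $\widetilde O(dk^2)$ we can draw an implicit vector $\widehat u\in[1,e^2]^n$ with $\mathbb E\widehat u_i=u_i$ and $\mathrm{Var}\,\widehat u_i\lesssim k^{-2}$. Each entry can be evaluated in time $\widetilde O(dk)$.

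*Proof.* In the kernel case, $u$ is known. In the softmax case, Lemma B.2 gives independent unbiased estimators $\widehat\omega^{(1)},\dots,\widehat\omega^{(10L)}$ of $\omega$. Their entries are averages of kernel values, so they lie in $[e^{-2},1]$. Set
$$\widehat u_i=\sum_{j=0}^{10L}\prod_{r=1}^j(1-\widehat\omega^{(r)}_i).$$
This is unbiased by independence. The $j$-th product differs from $(1-\omega_i)^j$ by at most $(1-e^{-2})^{j-1}\sum_{r\le j}|\widehat\omega_i^{(r)}-\omega_i|$. Summing over $j$ in $L^2$ gives the variance bound. ∎

## C The Tournament

### C.1 Leverage Scores from Few Queries

**Lemma C.1.** Consider a block in round $l$ of Algorithm 1, with total weight $W\le2k^2$. Let $V$ have columns $\sqrt{w_i}\,t_{x_i}$, over the survivors of the block. Then $\|M\|_*\le Ck\sqrt L$, and w.h.p. every survivor satisfies
$$\ell_i(V)\le9\,\ell_i(M)+18\,w_i/k.$$

*Proof.* Let $\Psi$ have columns $\sqrt{w_i}\phi(x_i)$. The matrix $U$ is the product of the matrix with rows $\phi(y_r)/\sqrt p$ and the matrix $\Psi$. Their Frobenius norms are at most $1$ and $\sqrt W$, so $\|U\|_*\le\sqrt W$. Also $\|F\|_*\le\sqrt p\,\|F\|_F\le\sqrt{2pW}$. This proves the bound on $\|M\|_*$.

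Apply Fact A.1 twice with $\lambda=1/k$: once to $\phi(y)$ for $y\sim\nu$, and once to the vector $(\sqrt{w_i}\zeta(x_i))_i/(2k)$. W.h.p., for all $z$,
$$\|Vz\|_2^2\le2\|Uz\|_2^2+\|\Psi z\|^2/k,\qquad\|\Psi z\|^2\le2\|Fz\|_2^2+4k\|z\|_2^2.\tag{2}$$
Let $z$ attain the minimum that defines $\ell_i(M)$, and put $v=\mathbf e_i-z$. Then
$$\begin{aligned}\|\Psi v\|^2&\le2w_i+2\|\Psi z\|^2\\&\le2w_i+4\|Fz\|_2^2+8k\|z\|_2^2\\&\le18w_i+8\|Fv\|_2^2+8k\|z\|_2^2,\end{aligned}$$
where the first step uses $\|\Psi\mathbf e_i\|^2\le w_i$, the second uses (2), and the third uses $\|F\mathbf e_i\|_2^2\le2w_i$. By the first inequality of (2),
$$\ell_i(V)\le\|Vv\|_2^2+\|z\|_2^2\le2\|Uv\|_2^2+\tfrac8k\|Fv\|_2^2+9\|z\|_2^2+\tfrac{18w_i}k.$$
The first three terms sum to at most $9\ell_i(M)$. ∎

### C.2 Guarantees of the Tournament

**Lemma C.2.** Let $\log_2m\le L$ and $\Sigma=\Sigma_\nu(\mu)$. W.h.p., Algorithm 1 stops in time $\widetilde O(dm^2)$ and the following hold.

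1. The measure $\widehat\mu$ has $\widetilde O(m)$ atoms and total mass in $[1/2,2]$.
2. For all $\lambda\ge CL/m^2$, we have $\frac14(\Sigma+\lambda I)\preceq\Sigma_\nu(\widehat\mu)+\lambda I\preceq4(\Sigma+\lambda I)$.
3. We have $\widehat\mu=\overline\mu$, where $\overline\mu$ is a random nonnegative measure with $\mathbb E\overline\mu=\mu$ such that, for every fixed function $r$ on tokens,
$$\mathbb E\Big\|\int r(x)\,t_x\,d\overline\mu\Big\|^2_{(\Sigma+m^{-2}I)^{-1}}\le(L+2)\int r^2\,d\mu.$$

*Proof.* Write $t_i=t_{x_i}$, and let $S_l=\sum_iw_it_it_i^\top$ be computed after round $l$. We argue by induction on the rounds.

**Weights.** Fix a block of size $4^l$. In a round $l'\le l$, every flipped index has $w_i\le\gamma2^{l'}$. While the block's weight is at most $2\cdot4^l$, its flipped weights therefore satisfy $\sum w_i^2\le2\gamma8^l$. By Hoeffding's inequality, the weight changes w.h.p. by at most $C\sqrt{\gamma L8^l}\le4^l/(2L)$. So it stays in $[\frac12,\frac32]\cdot4^l$ through round $l$. This gives the hypothesis of Lemma C.1 and the bound on the mass.

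**Survivors and running time.** Let $n_l$ be the largest number of survivors in a block after round $l$, with $n_0=1$. The scores in a block sum to at most $4(\|M\|_*+2k)\le Ck\sqrt L$. So at most $Ck\sqrt L/\gamma$ survivors are not flipped. Of the others, at most half plus $Ck\sqrt L$ remain, w.h.p. Hence
$$n_l\le2n_{l-1}+C2^l\sqrt L/\gamma,$$
which gives $n_l\lesssim2^l$. Forming $M$ thus takes time $\widetilde O(dk^2)$, and Lemma B.1 computes the scores in time $\widetilde O(k^2)$. Each round has $m^2/k^2$ blocks. This proves Part 1 and the time bound.

**Proof of Part 2.** For each $i$ flipped in round $l$, put
$$X_i=w_i(S_{l-1}+I)^{-1/2}t_it_i^\top(S_{l-1}+I)^{-1/2}.$$
Its block has $VV^\top\preceq S_{l-1}$. So Lemma C.1 gives $\|X_i\|\le\ell_i(V)\le18\gamma$. Since $\sum_iX_i\preceq I$, we get $\sum_iX_i^2\preceq18\gamma I$.

These matrices act on a space of dimension at most $N$. By Fact A.2, the round changes $S_{l-1}+I$ by a relative error of at most $C\sqrt{\gamma L}\le1/(2L)$, w.h.p. Hence every $S_l+I$ is within a factor $2$ of $S_0+I$. Fact A.1 compares $S_0/N$ with $\Sigma$ at $\lambda=CL/N$, and Part 2 follows.

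**Proof of Part 3.** On the events above, $S_{l-1}+I\preceq CL(N\Sigma+I)$. So every flip satisfies
$$w_i\,t_i^\top(N\Sigma+I)^{-1}t_i\le CL\gamma\le1.\tag{3}$$
Let $\overline w_i$ follow $w_i$, but freeze it just before the first flip of $i$ that violates (3). Define $\overline\mu$ from these weights. Then $\overline\mu=\widehat\mu$ w.h.p. Given the sample, each $\overline w_i$ is a martingale of mean $1$, so $\mathbb E\overline\mu=\mu$.

Split $\int r\,t\,d\overline\mu$ into its mean, the error of the initial sample, and the changes in the rounds. These terms are orthogonal in expectation. Each has second moment at most $\int r^2d\mu$ in the stated norm:

- For the mean, this follows from Cauchy–Schwarz and the definition of $\Sigma$.
- For the initial sample, it follows from $t_x^\top(\Sigma+I/N)^{-1}t_x\le N$.
- For a round, (3) and the independence of the coins give the bound $\frac1N\sum_i\mathbb E[\overline w_i\,r(x_i)^2]=\int r^2d\mu$.

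There are at most $L+2$ terms. ∎

## D The Reduced Problem and Its Gradient

Let $\nu$, $J$ and $P$ be as in Algorithm 2. Let $B_0\in\mathbb R^{n\times J}$ have rows $t_{q_i}=(\sqrt{\nu_j}\kappa(q_i,a_j))_j$. Define
$$B=\mathrm{diag}(u)B_0,\qquad\Sigma=B_0^\top B_0/n=\Sigma_\nu(\mu_Q),\qquad H=B^\top B/n+\theta^2I.$$

**Lemma D.1.** W.h.p., $|J|\lesssim1/\theta$ and the following hold.

1. Some $z$ with $\|z\|_2\le3K$ has $\|Bz-b\|_n\le\mathrm{OPT}_K(b)/\sqrt n+C\theta K$.
2. If $\|z\|_2\le3K$ and $x'$ is formed as in step 4 of Algorithm 2, then $\|Tx'-Bz\|_n\le3\theta K$.
3. We have $2H\preceq P\preceq32e^4H$. For every $\lambda\ge0$, systems in $P+\lambda I$ can be solved to accuracy $e^{-CL}$ in time $\widetilde O(\theta^{-2})$.

*Proof.* The bound on $|J|$ is Lemma C.2. For Part 2, note that $\mathcal Kx'=B_0z$, that $\|B_0z\|_n\le\|z\|_2$, and that $|u_i-1/\omega_i|\le\theta$.

For Part 1, we have $\Sigma_{\mu_Q}(\mu_A)=\mathcal K\mathcal K^\top$ and $\Sigma_{\mu_Q}(\nu)=B_0B_0^\top/n$. Lemma C.2 gives
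$$\mathcal K\mathcal K^\top\preceq8(B_0B_0^\top/n+\theta^2I).$$
So every $\mathcal Kx$ can be written as $B_0z+\theta y$ with $\|z\|_2^2+\|y\|_n^2\le8\|x\|_n^2$. Take $x$ to be the minimizer in Definition 1.1, so that $\|x\|_n\le K$. Then $\|z\|_2\le3K$ and $\|Tx-Bz\|_n\le3e^2\theta K+3\theta K$.

For Part 3, combine Lemma C.2 with $\Sigma\preceq B^\top B/n\preceq e^4\Sigma$. Moreover, $\Sigma_\nu(\widehat\mu)=M^\top M$ for $M_{ij}=\sqrt{\widehat\mu_i\nu_j}\,\kappa(q_i,a_j)$. Both dimensions of $M$ are $\widetilde O(1/\theta)$, and factoring through $\phi$ gives $\|M\|_*\le\sqrt2$. After rescaling, Lemma B.1 applies with $t=O(1/\theta)$. ∎

**Lemma D.2.** Assume the conclusions of Lemma D.1, and fix $z$ with $\|z\|_2\le3K$. Let $\rho=\|Bz-b\|_n$ and $g=B^\top(Bz-b)/n+\theta^2z$. W.h.p., Algorithm 3 stops in time $\widetilde O(d/\theta^2)$, and its output satisfies
$$|\langle\widehat g-g,v\rangle|\lesssim\theta K\|v\|_H+\theta\rho\|v\|_2\qquad\text{for all }v.$$

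*Proof.* Put $r_i=u_i(u_if(q_i)-b_i)$, so that $g':=g-\theta^2z=\frac1n\sum_ir_it_{q_i}$. Fix a level $l$ with $k=2^l$. Let $\|\cdot\|_{(l)}$ be the norm given by $(P+k^{-2}I)^{-1}$. Since $k^{-2}\ge\theta^2$, it is within a constant factor of the norm given by $(\Sigma+k^{-2}I)^{-1}$.

**Step 1: one repetition.** The coefficients of $f$ have $\ell_1$ norm at most $\|z\|_2\le3K$. Let $\widehat r_i=\widehat u_i(\widehat u_i'\widehat f(q_i)-b_i)$. By independence and Lemmas B.2 and B.3,
$$\mathbb E\widehat r=r,\qquad\mathbb E\|\widehat r\|_n^2\lesssim\rho^2+K^2/k^2.$$
Replace every $\widehat\mu$ by the measure $\overline\mu$ of Lemma C.2, which w.h.p. changes nothing. Since $\overline\mu$ is independent of $\widehat r$, the vector $\int\widehat r\,t\,d\overline\mu$ has mean $g'$. Its second moment in $\|\cdot\|_{(l)}$ is $\lesssim\rho^2+K^2/k^2$.

**Step 2: averaging.** The vector $\sum_i\beta_it_{q_i}$ is the average of $R=(\theta k)^{-2}$ independent repetitions. Therefore
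$$\mathbb E\Big\|\sum_i\beta_it_{q_i}-g'\Big\|_{(l)}\lesssim\theta(k\rho+K),\qquad\mathbb E\|\beta\|_1\lesssim\rho+K/k,$$
where the second bound uses $\mathbb E\overline\mu=\mu_Q$.

**Step 3: evaluation.** Condition on $\beta$. By Lemma B.2 and $\sum_j\nu_j=1$, step 2 of the algorithm returns $\sum_i\beta_it_{q_i}$ with expected Euclidean error $\lesssim\theta\|\beta\|_1$. Since $\|\cdot\|_{(l)}\le k\|\cdot\|_2$, this again contributes $\lesssim\theta(k\rho+K)$ in expectation.

By Markov's inequality, each outcome has error $\lesssim\theta(k\rho+K)$ with probability at least $0.9$. W.h.p., two thirds of the outcomes do. The median rule then loses only a constant factor, so
$$\|g_l-g'\|_{(l)}\lesssim\theta(K+k\rho).\tag{4}$$

**Step 4: combining the levels.** Let $D_l=\Pi_l-\Pi_{l-1}$. These matrices commute with $P$, sum to $I$, and satisfy $0\preceq D_l\preceq I$. The spectrum of $P$ lies in $[\theta^2,C]$, so for every $l$, including $0$ and $h$,
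$$D_l\preceq\Pi_l\preceq2P(P+k^{-2}I)^{-1},\qquad D_l\preceq I-\Pi_{l-1}\preceq Ck^{-2}(P+k^{-2}I)^{-1}.$$
Hence $\|D_lv\|_{P+k^{-2}I}\le C\min\{\|v\|_P,\|v\|_2/k\}$. By (4) and Cauchy–Schwarz,
$$|\langle D_l(g_l-g'),v\rangle|\lesssim\theta(K+k\rho)\min\{\|v\|_P,\|v\|_2/k\}\le\theta K\|v\|_P+\theta\rho\|v\|_2.$$
Sum over $l$ and use $P\preceq32e^4H$. We apply each $\Pi_l$ with Euclidean error at most $\theta^2$, using Lemma D.1. This error is absorbed because $\|v\|_H\ge\theta\|v\|_2$.

**Running time.** A repetition costs $\widetilde O(dk^2)$, so step 1 costs $\widetilde O(d/\theta^2)$. Steps 2 and 3 and the products with $\Pi_l$ obey the same bound. There are $h+1\le L$ levels. ∎

## E Proof of Theorem 4.1

**Correctness.** Let $\mathcal L(z)=\|Bz-b\|_n^2+\theta^2\|z\|_2^2$. Let $z_*$ minimize it on the ball of radius $3K$, and put $\rho_*=\mathcal L(z_*)^{1/2}$. Lemma D.1 gives
$$\rho_*\le\mathrm{OPT}_K(b)/\sqrt n+C\theta K.$$

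Consider an iteration that starts from $z$, with gap $E=\mathcal L(z)-\rho_*^2$. By Lemma D.2, there is $\eta=\theta KL^{O(1)}$ such that $|\langle\widehat g-g,v\rangle|\le\eta\|v\|_H+\eta\rho$ whenever $\|v\|_2\le6K$. With $\chi=\eta^2+2\eta\rho$, this gives
$$2|\langle\widehat g-g,v\rangle|\le\|v\|_H^2+\chi.\tag{5}$$
Let $v$ be the step taken, let $v_*=z_*-z$, and let $\alpha=1/(1+32e^4)$. Then
$$\begin{aligned}\mathcal L(z+v)-\mathcal L(z)&=2\langle g,v\rangle+\|v\|_H^2\\&\le2\langle\widehat g,v\rangle+\|v\|_P^2+\chi\\&\le2\alpha\langle\widehat g,v_*\rangle+\alpha^2\|v_*\|_P^2+\chi+\theta^2\\&\le\alpha\big(2\langle g,v_*\rangle+\|v_*\|_H^2\big)+2\chi+\theta^2\\&=-\alpha E+2\chi+\theta^2,\end{aligned}$$
where the second step uses (5) and $2H\preceq P$, the third uses that $\alpha v_*$ is a feasible step, and the fourth uses (5) and $P\preceq32e^4H$.

We have $\rho\le\rho_*+\sqrt E$ and $4\eta\sqrt E\le\alpha E/2+8\eta^2/\alpha$. So the new gap is at most
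$$(1-\alpha/2)E+C(\eta\rho_*+\eta^2).$$
The initial gap is at most $1$. After $CL$ iterations, the gap is $O(\eta\rho_*+\eta^2)$, and hence $\|Bz-b\|_n\le\rho_*+C\eta$. By Lemma D.1,
$$\|Tx'-b\|_n\le\mathrm{OPT}_K(b)/\sqrt n+\theta KL^{O(1)}.$$
The exponent here does not depend on $C_0$, so the last term is at most $\epsilon$ when $C_0$ is large. Multiplying by $\sqrt n=\|b\|_2$ gives the claim.

**Running time.** The two tournaments and the $O(L)$ gradients cost $\widetilde O(d/\theta^2)=\widetilde O(dK^2/\epsilon^2)$.

It remains to implement the update in step 3. The exact new iterate is $(P+\lambda I)^{-1}(Pz-\widehat g)$, for the least $\lambda\ge0$ that makes its norm at most $3K$. This norm decreases in $\lambda$. All relevant magnitudes and Lipschitz constants are polynomial in $1/\theta$. So $O(L)$ bisection steps with the solver of Lemma D.1, followed by rescaling into the ball, give additive error $\theta^2$.

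**Inner products.** Tokens enter only through kernel values and random features. In a block of Algorithm 1, the joint law of the features is determined by the Gram matrix of its $\widetilde O(k)$ survivors. Reading that matrix takes $\widetilde O(k^2)$ inner products. The total is therefore $\widetilde O(K^2/\epsilon^2)$.

**Failure probability.** Each call uses fresh randomness, so a union bound over the high-probability events gives failure probability at most $\delta$. Finally, $J$ is chosen in step 1, which does not use $b$. ∎

## F Proof of Theorem 4.2

By Yao's principle, it suffices to consider deterministic algorithms on random inputs.

### F.1 Proof of Parts 1 and 2

**The instance.** Let $\tau=40\epsilon$, and let $m$ be the largest even integer at most $(K-1)/(4\tau)$. Take $m$ left and $m$ right unit vectors in $\mathbb R^{2m}$, with a uniformly random perfect matching between the sides. Matched vectors have inner product $1/2$, and all other pairs are orthogonal. For any multiple $n$ of $2m$, let $A=Q$ contain $n/(2m)$ copies of each vector, in known positions.

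The kernel matrix of the $2m$ distinct vectors is
$$G_0=\mathbf 1\mathbf 1^\top+\alpha I+\alpha'\Pi,\qquad\alpha=e-1,\quad\alpha'=\sqrt e-1,$$
where $\Pi$ is the adjacency matrix of the matching. Note that $G_0\succeq I$.

We identify vectors that are constant on copies with vectors in $\mathbb R^{2m}$, which preserves the root-mean-square norm. Let $\overline x$ be the averages of $x$ over copies. Then $Tx=G_0y$ with $y=\overline x/Z$. Here $Z=2m$ in the kernel case, and $Z=Z_0:=2m+\alpha+\alpha'$ in the softmax case.

Let $s$ be $+1$ on half of the left vectors, $-1$ on the other half, and $0$ on the right vectors. Put $b=\mathbf 1+\tau s$, so that $1\le\|b\|_n\le2$. The solution of $G_0y=b$ is
$$y_*=\frac{\mathbf 1}{Z_0}+\tau\,\frac{\alpha s-\alpha'\Pi s}{\alpha^2-\alpha'^2}.$$
The corresponding $x$ has $\|x\|_n\le1+4m\tau\le K$. So $\mathrm{OPT}_K(b)=0$. Since $G_0\succeq I$, every valid output has $\|y-y_*\|_n\le2\epsilon$.

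**Sparsity.** On the $m/2$ left vectors with $s=1$, we have $y_*\ge\tau/2$. If $y$ vanished on $m/4$ of them, then $\|y-y_*\|_n\ge\tau/(2\sqrt8)>2\epsilon$. So the output has at least $m/4$ nonzero entries, which proves Part 2.

**Entries.** Label each right vector by the value of $s$ at its partner. On a right vector, $1/Z_0-y_*$ has the sign of the label and magnitude at least $\tau/4$. Since $(\tau/4)/\sqrt{20}>2\epsilon$, a valid output predicts all but at most $m/10$ labels.

An entry reveals only whether one left–right pair is matched. Suppose the algorithm tests at most $N\le m^2/20$ distinct pairs. We count the matchings on which it succeeds.

- There are at most $\binom Ni$ transcripts with $i$ positive answers.
- A transcript fixes the prediction. At most $e^{0.326m}$ labelings lie within Hamming distance $m/10$ of it.
- At most $((m/2)!)^2(2e/m)^i$ matchings have a given labeling and contain $i$ given edges. This uses $(a-i)!\le a!\,(e/a)^i$.

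So the success probability is at most
$$\frac{((m/2)!)^2}{m!}\,e^{0.326m}\sum_i\binom Ni\Big(\frac{2e}m\Big)^i\le(m+1)2^{-m}e^{0.326m+2eN/m}\le(m+1)e^{-0.09m}.$$
This is below $2/3$ when $\epsilon$ is small. Since $m=\Theta(K/\epsilon)$, Part 1 follows.

### F.2 Proof of Part 3

Let $d=1$, and let $n\ge K^2/\epsilon^2$ be even. Half of the queries equal $+1$ and half equal $-1$. Write $q\in\mathbb R^n$ for the vector of queries, and put $b=\mathbf 1+2\epsilon q$.

Choose a fair sign $\sigma$ and a uniformly random set of $pn=\lceil100\epsilon^2n/K^2\rceil$ special keys. The special keys equal $\sigma$, and all other keys equal $0$. Let $\alpha$ and $\alpha'$ be the sums of $x_j/n$ over the ordinary keys and the special keys. Then
$$(Tx)_i=\frac{\alpha+\alpha'e^{\sigma q_i}}{Z_i},$$
where $Z_i=1$ in the kernel case and $Z_i=1+p(e^{\sigma q_i}-1)$ in the softmax case.

Since $p=O(\epsilon^2)$, the two equations $Tx=b$ have a solution with $|\alpha|\le1.1$ and $|\alpha'|=2\epsilon/\sinh1+O(\epsilon^2)\le2\epsilon$. Spreading these sums evenly gives
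$$\|x\|_n^2=\frac{\alpha^2}{1-p}+\frac{\alpha'^2}p\le1.3+\frac{K^2}{25}\le K^2.$$
So $\mathrm{OPT}_K(b)=0$ for both signs.

An algorithm that reads $N$ keys sees a special key with probability at most $Np$. If it sees none, its output $x'$ is the same for both signs. Changing $\sigma$ exchanges the two values taken by $Tx'$. For one of the signs, we therefore have $\langle Tx',q\rangle\le0$, and then
$$\|Tx'-b\|_n\ge2\epsilon>\epsilon\|b\|_n.$$
The success probability is at most $1/2+Np$. Hence $N\ge1/(6p)=\Omega(K^2/\epsilon^2)$. ∎
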